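# A Short Proof of the Guarantees for Importance Sketching of Influence Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence in a large network is commonly estimated from a sketch of reverse cascades. The SKIS sketch of Nguyen, Nguyen, Phan and Dinh samples only the cascades that leave their source and accounts for the others exactly. Its guarantee is that the resulting estimate is unbiased, with smaller variance and better concentration than ordinary reverse sampling.

We give a short, self-contained proof of this guarantee. One identity, obtained by conditioning on the first live edge into the source, yields the law of the sampler, unbiasedness and variance reduction by three substitutions. Concentration is then a statement about a binomial variable, and needs neither martingales nor the variance. All the original constants are recovered, and the variance and upper-tail bounds become stronger.

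## I. Introduction

Information spreads through a social network from one user to the next. Two basic tasks are to estimate how many users a seed set will reach and to find the seed set that reaches the most [2]. Reverse influence sampling (RIS) [3] handles both by recording the nodes that can influence a random source. Many of its samples are *singular*: they contain only the source.

Nguyen, Nguyen, Phan and Dinh [1] showed that singular samples need never be drawn. Their main result is an exact formula for influence in terms of non-singular samples (their key Lemma 3), together with the accuracy guarantee that it gives for the SKIS sketch (their Lemmas 4–7).

Their proof has four stages. It computes the law of the sampler. It then derives the formula by a second computation, in a renormalized probability space for each node. Next it bounds the variance. Finally it inserts that bound into a martingale inequality quoted from [4].

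Our contributions are the following.

- We replace the first three stages by one identity with a two-step proof (Lemma 1). The formula of [1] is a substitution into it (Theorem 1), as are the law of the sampler and the variance bound.
- We prove concentration directly from the generating function of a binomial variable (Lemma 3). The whole route to the accuracy guarantee (Theorem 2) uses only independence, elementary bounds on the exponential function and Markov's inequality.
- We obtain slightly more than [1]. If $\Gamma/n$ is the probability that an RIS sample is non-singular, then the variance and the sufficient sketch size are at most $\Gamma/n$ times their RIS counterparts, for every seed set and every accuracy.

One index range in the pseudocode of [1] must be corrected for its results to hold. Section III gives the correction and a three-node example showing that it is needed.

**Related work.** The sampler, the estimator, the formula and the split according to whether the source has a live incoming edge all come from [1], whose proof is the only earlier one we know. The same sampling device was used for forward cascades in [5], and stratification by the first live edge appears in [6]. The martingale bound in [5] keeps track of the range of the variables, and would also give our improved upper tail. Later variance-reduction schemes for diffusion problems include [7]–[9].

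Our tools are classical. Lemma 1 is an instance of the law of total expectation, and the variance comparison is the usual argument for stratified sampling. The tail computation is the Chernoff–Bernstein argument [10]. For maximization we use the greedy analysis of [11] and the union bound of [12]. Each argument is written out in full. What is new is the shorter route through them.

**Organization.** Section II fixes the model. Section III proves the identity and the influence formula. Sections IV and V treat estimation and maximization, Section VI covers other diffusion models, and Section VII concludes. Proofs not given in the text are in the Appendix.

## II. Preliminaries

Let $\mathcal G=(V,E,w)$ be a directed graph with $n$ nodes, no loops, and edge weights $w(u,v)\in[0,1]$.

### A. Independent Cascade Model

**Sample Graphs.** Each edge $(u,v)$ has an independent coin that makes it *live* with probability $w(u,v)$ and *dead* otherwise. The live edges form a random graph $g$. Let $R_g(v)$ be the set of nodes that can reach $v$ in $g$, including $v$.

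**Influence Spread.** The influence $\mathbb I(S)$ of $S\subseteq V$ is the expected number of nodes reachable from $S$ in $g$. Put $x_S(A)=1$ if $A\cap S\ne\emptyset$, and $x_S(A)=0$ otherwise. Counting the reached nodes one at a time gives

$$\mathbb I(S)=\sum_{v\in V}\mathbb E\,x_S(R_g(v)).\tag{1}$$

### B. Influence Estimation/Maximization Problems

An *$(\epsilon,\delta)$-estimate* of $\mathbb I(S)$ is a random number that lies within $\epsilon\,\mathbb I(S)$ of $\mathbb I(S)$ with probability at least $1-\delta$. For a budget $1\le k\le n$, *influence maximization* (IM) seeks a set attaining $\mathsf{OPT}_k=\max_{|S|\le k}\mathbb I(S)$. Throughout, $\epsilon>0$ and $0<\delta<1$.

### C. Reverse Influence Sketch

An RIS sample is $Q=R_g(v)$, where $v$ is uniform in $V$ and independent of $g$. By (1), the Bernoulli variable $Y=x_S(Q)$ has mean $\mathbb I(S)/n$, as observed in [3]. We use RIS only for comparison.

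## III. Importance Sketching

**Sampling Algorithm.** For each node $v$, fix an order $u_1,\dots,u_l$ of its in-neighbors. The *bucket* $B_{v,i}$ is the event that $(u_i,v)$ is the first live edge into $v$. Define

$$\beta_{v,i}=\Pr[B_{v,i}]=w(u_i,v)\prod_{t<i}\bigl(1-w(u_t,v)\bigr),$$

$$\gamma_v=\sum_i\beta_{v,i}=1-\prod_{t}\bigl(1-w(u_t,v)\bigr),\qquad \Gamma=\sum_v\gamma_v\le n.$$

If $\Gamma=0$, then $\mathbb I(S)=|S|$ and there is nothing to sample. We therefore assume $\Gamma>0$.

> **Algorithm 1: Importance Influence Sampling (IIS), after [1]**
>
> 1. Choose $v$ with probability $\gamma_v/\Gamma$, then $i$ with probability $\beta_{v,i}/\gamma_v$.
> 2. Declare $(u_i,v)$ live, and declare $(u_t,v)$ dead for all $t<i$.
> 3. Search backwards from $v$ along live edges, tossing the coin of each remaining edge when it is first needed. Return the set $R$ of visited nodes.

Conditioning on $B_{v,i}$ fixes exactly the coins set in Step 2 and leaves the joint law of the others unchanged. So the algorithm picks $(v,i)$ with probability $\beta_{v,i}/\Gamma$ and returns a copy of $R_g(v)$ conditioned on $B_{v,i}$. For any function $f$ on node sets, it follows that

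$$\Gamma\,\mathbb E f(R)=\sum_{v,i}\mathbb E\bigl[f(R_g(v))\,\mathbf 1_{B_{v,i}}\bigr]=\sum_v\Bigl(\mathbb E f(R_g(v))-(1-\gamma_v)f(\{v\})\Bigr).$$

The second equality holds because the buckets of $v$ are disjoint, and $R_g(v)=\{v\}$ on the remaining event, which has probability $1-\gamma_v$. This proves the identity on which the paper rests.

**Lemma 1.** *For every $f:2^V\to\mathbb R$,*

$$\sum_v\mathbb E f(R_g(v))=\Gamma\,\mathbb E f(R)+\sum_v(1-\gamma_v)f(\{v\}).\tag{2}$$

**From IIS Samples to Influence.** Take $f=x_S$. By (1), the left side of (2) is $\mathbb I(S)$, and we have the key result of [1].

**Theorem 1** ([1, Lemma 3]). *For every $S\subseteq V$,*

$$\mathbb I(S)=\Gamma\,\Pr[R\cap S\ne\emptyset]+\sum_{v\in S}(1-\gamma_v).$$

**Law of the Sampler.** Take instead $f$ to be the indicator of a single set $A$ with $|A|\ge2$. Then (2) reads $n\Pr[Q=A]=\Gamma\Pr[R=A]$. Since $|R|\ge2$ always, $R$ is distributed as an RIS sample conditioned to be non-singular. This is [1, Lemma 2].

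**Remark.** Step 2 follows the bucket construction of [1], in which only the in-neighbors after $u_i$ remain to be sampled. It also agrees with the forward sampler of [5]. However, Line 4 of the pseudocode in [1], and one sentence describing it, toss the coins for all $t\ne i$. This must be read as $t>i$.

To see why, take three nodes and two edges $(u_1,v),(u_2,v)$ of weight $1/2$, so that $\Gamma=3/4$. The range $t\neq i$ gives $\Pr[u_1\in R]=\frac23+\frac13\cdot\frac12=\frac56$. The formula would then return $13/8$, whereas $\mathbb I(\{u_1\})=3/2$.

## IV. Influence Oracle via the SKIS Sketch

**The Oracle.** A SKIS sketch consists of $T\ge1$ independent IIS samples $R_1,\dots,R_T$. It answers a query $S$ with

$$\hat{\mathbb I}(S)=\frac{\Gamma}{T}\,C+b,\qquad\text{where}\quad C=\sum_{j=1}^T x_S(R_j),\quad b=\sum_{v\in S}(1-\gamma_v)\ge0.$$

Write $X=x_S(R)$ and $p=\mathbb E X$. Theorem 1 says that $\mathbb I(S)=\Gamma p+b$. Hence

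$$C\sim\mathrm{Binomial}(T,p),\qquad \hat{\mathbb I}(S)-\mathbb I(S)=\frac\Gamma T\,(C-Tp),\qquad \Gamma p\le\mathbb I(S).\tag{3}$$

In particular, the oracle is unbiased.

**Variance Reduction.** The normalized one-sample estimate $Z=(\Gamma X+b)/n$ has the same mean as the RIS variable $Y$. A third substitution into (2) compares their variances.

**Lemma 2.** *For every $S\subseteq V$,*

$$\mathrm{Var}[Z]=\frac{(\mathbb I(S)-b)(\Gamma+b-\mathbb I(S))}{n^2}\le\frac\Gamma n\,\mathrm{Var}[Y]\le\frac\Gamma n\cdot\frac{\mathbb I(S)}n.$$

The equality is [1, Lemma 4] in factored form, and the outer bound is [1, Lemma 5]. The comparison with $Y$ is made in [1] only for seed sets of small influence. Here it holds for all seed sets, with the factor $\Gamma/n$. Nothing below depends on this lemma.

**Concentration.** The tail bounds use only (3).

**Lemma 3.** *Let $S\subseteq V$, and let $U>0$ satisfy $U\ge\mathbb I(S)$. Then*

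$$\Pr\bigl[\hat{\mathbb I}(S)-\mathbb I(S)\ge\epsilon U\bigr]\le\exp\Bigl(-\frac{\epsilon^2TU}{(2+\frac23\epsilon)\Gamma}\Bigr),$$

$$\Pr\bigl[\hat{\mathbb I}(S)-\mathbb I(S)\le-\epsilon U\bigr]\le\exp\Bigl(-\frac{\epsilon^2TU}{2\Gamma}\Bigr).$$

Taking $U=\mathbb I(S)$ gives [1, Lemma 6], which is trivial for $S=\emptyset$. The lower tails coincide. The upper tail in [1] has the denominator $2\Gamma+\frac23\epsilon n$, which is at least ours.

**Sufficient Sketch Size.** Making each tail at most $\delta/2$ gives the accuracy guarantee.

**Theorem 2.** *If $S\ne\emptyset$ and*

$$T\ge\Bigl(2+\frac23\epsilon\Bigr)\frac{\Gamma}{\epsilon^2\,\mathbb I(S)}\ln\frac2\delta,$$

*then $\hat{\mathbb I}(S)$ is an $(\epsilon,\delta)$-estimate of $\mathbb I(S)$.*

This implies [1, Lemma 7], whose threshold has $2\Gamma+\frac23\epsilon n$ in place of $(2+\frac23\epsilon)\Gamma$.

## V. SKIS-based Influence Maximization

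### A. Greedy Algorithm on the Sketch

Give each sample $R_j$ the weight $\Gamma/T$, and each singleton $\{v\}$ the weight $1-\gamma_v$. Then $\hat{\mathbb I}(S)$ is the total weight of the sets that $S$ meets. It is therefore a weighted coverage function, and so is monotone and submodular, which is [1, Lemma 8].

Greedy starts from $\emptyset$ and adds, $k$ times, a new node that increases $\hat{\mathbb I}$ the most. Call its output $\hat S_k$, and put $\alpha_k=1-(1-1/k)^k\ge1-1/e$.

**Lemma 4** ([11]; [1, Lemma 9]). *$\hat{\mathbb I}(\hat S_k)\ge\alpha_k\,\hat{\mathbb I}(S^*)$ for every $S^*$ with $|S^*|\le k$.*

### B. Sufficient Sketch Size for IM

**Lemma 5.** *If*

$$T\ge\Bigl(8+\frac43\epsilon\Bigr)\frac{\Gamma}{\epsilon^2\,\mathsf{OPT}_k}\ln\frac{2\binom nk}{\delta},$$

*then $\mathbb I(\hat S_k)\ge(\alpha_k-\epsilon)\mathsf{OPT}_k$ with probability at least $1-\delta$.*

In terms of the RIS threshold $\theta_{\mathsf{RIS}}$ of [4], this size is $O(\frac\Gamma n\theta_{\mathsf{RIS}})$. It is thus within the bound $O(\frac{\Gamma+k}n\theta_{\mathsf{RIS}})$ stated in [1]. Here $T$ is fixed in advance. Rules that choose $T$ from the samples need a separate analysis [13], and we make no claim about them.

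## VI. Extensions to Other Diffusion Models

Lemma 1 used three facts. The buckets of $v$ are disjoint, $R_g(v)=\{v\}$ outside them, and the sampler draws $R_g(v)$ conditioned on the chosen bucket. Lemmas 1–5 and both theorems therefore hold in any model with these properties and (1), on setting $\beta_{v,i}=\Pr[B_{v,i}]$ and $\gamma_v=\sum_i\beta_{v,i}$. This covers both extensions in [1].

**Linear Threshold model.** By [2], the final active set has the law of the set reachable from $S$ when each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. Let $B_{v,i}$ be the event that $v$ keeps $(u_i,v)$. The sampler fixes this choice and draws the choices of the other nodes as usual.

**Continuous-time model [14].** Edges have independent nonnegative delays, and $R_g(v)$ consists of the nodes with a path to $v$ of total delay at most a deadline $\tau$. Call an edge live if its own delay is at most $\tau$, and define the buckets as in Section III. Dead edges lie on no such path and can be deleted. In Step 2, draw the delay of $(u_i,v)$ conditioned to be at most $\tau$. In Step 3, run Dijkstra's algorithm with the remaining delays unconditioned.

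## VII. Conclusion

The guarantees of SKIS follow from conditioning once on the first live edge into the source. Doing this for an arbitrary function of the sample gives the sampling law, the influence formula and the variance reduction together. The estimation error is then a scaled, centered binomial variable, whose tails give the sketch sizes for both estimation and maximization.

## Appendix

### A. Proof of Lemma 2

We have $\mathrm{Var}[Z]=(\Gamma/n)^2p(1-p)$ and $\Gamma p=\mathbb I(S)-b$, which gives the equality. Put $\mu=\mathbb I(S)/n$ and take $f=(x_S-\mu)^2$ in (2). Dropping the last sum, which is nonnegative, gives

$$n\,\mathrm{Var}[Y]\ge\Gamma\,\mathbb E(X-\mu)^2\ge\Gamma\,\mathrm{Var}[X].$$

Multiply by $\Gamma/n^2$, and note that $\mathrm{Var}[Y]=\mu(1-\mu)\le\mu$. ∎

### B. Proof of Lemma 3

Put $D=C-Tp$ and $M=TU/\Gamma$. By (3), we have $Tp\le M$, and the two events are $D\ge\epsilon M$ and $-D\ge\epsilon M$. Let $\phi(\lambda)=e^\lambda-1-\lambda\ge0$. For every real $\lambda$, the inequality $1+y\le e^y$ gives

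$$\mathbb E e^{\lambda D}=e^{-\lambda Tp}\bigl(1+p(e^\lambda-1)\bigr)^T\le e^{Tp\,\phi(\lambda)}\le e^{M\phi(\lambda)}.$$

By Markov's inequality, for $\lambda>0$,

$$\Pr[\pm D\ge\epsilon M]\le\exp\bigl(M(\phi(\pm\lambda)-\lambda\epsilon)\bigr).$$

For the lower tail, take $\lambda=\epsilon$. Since $\phi(-\epsilon)\le\epsilon^2/2$, the exponent is at most $-M\epsilon^2/2$.

For the upper tail, take $\lambda=\epsilon/(1+\epsilon/3)<3$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

$$\phi(\lambda)=\sum_{j\ge2}\frac{\lambda^j}{j!}\le\frac{\lambda^2}{2(1-\lambda/3)}=\frac{\lambda\epsilon}2.$$

The exponent is therefore at most $-M\lambda\epsilon/2=-M\epsilon^2/(2+\frac23\epsilon)$. ∎

### C. Proof of Lemma 4

Let $S$ be the current greedy set, and let $d=\max\{0,\hat{\mathbb I}(S^*)-\hat{\mathbb I}(S)\}$. The sets met by $S^*$ and missed by $S$ have total weight at least $d$. If $d>0$, some node of $S^*\setminus S$ therefore gains at least $d/k$. So each step leaves at most $(1-1/k)d$. Initially $d=\hat{\mathbb I}(S^*)$, and $k$ steps give the claim. ∎

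### D. Proof of Lemma 5

Apply Lemma 3, with $U=\mathsf{OPT}_k$ and accuracy $\epsilon/2$, to all $\binom nk$ sets of size $k$. By the union bound, with probability at least $1-\delta$ each of them is estimated to within $\frac\epsilon2\mathsf{OPT}_k$. Since $\mathbb I$ is monotone, some optimal set $S^*$ has size $k$. On this event, Lemma 4 gives

$$\mathbb I(\hat S_k)\ge\hat{\mathbb I}(\hat S_k)-\tfrac\epsilon2\mathsf{OPT}_k\ge\alpha_k\hat{\mathbb I}(S^*)-\tfrac\epsilon2\mathsf{OPT}_k\ge(\alpha_k-\epsilon)\mathsf{OPT}_k.\qquad∎$$
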